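# TSP with Predictions: The Optimal Dependence on the Heatmap Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heatmap for the Traveling Salesperson Problem (TSP) gives each edge a score that predicts whether a good tour uses it. Eliáš, Grandoni, Polak and Vercesi convert any heatmap into a tour of weight $\mathrm{OPT}+2\eta$, where $\eta$ is its weighted L1 error. Li replaced $\eta$ by the smaller squared error $\eta_2$ and proved that the factor 2 cannot be lowered. We show that this barrier applies only when the error is a vanishing fraction of OPT. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm for metric TSP that finds a tour of weight at most $(1+\varepsilon)\mathrm{OPT}+\eta_2$. We also prove a matching lower bound. Unless P = NP, the best approximation ratio at relative error $\delta$ is $1+\delta-o(\delta)$ as $\delta\to0$, in both error measures. The algorithm is a local search whose moves are cycles of unbounded length. Our main technical contribution is to compute an approximate local optimum in polynomial time in every metric space.

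## 1 Introduction

In metric TSP, the input lists the distances between $n$ cities, and the goal is a shortest round trip through all of them. We consider inputs that also contain a *heatmap*: a score in $[0,1]$ for each edge, estimating whether the edge lies on a good tour. How much tour length must an efficient algorithm pay for one unit of error in the heatmap?

Our main result is that the price is one unit. Up to an arbitrarily small fraction of the optimum, the excess length of our tour is at most the weighted squared error of the heatmap. No smaller multiple of the error is achievable unless P = NP. The result bears on two lines of work.

**Algorithms with predictions.** Eliáš et al. (2026) gave the guarantee $\mathrm{OPT}+2\eta$ and showed that the factor 2 cannot be reduced below $1/122$. Li (2026) raised this lower bound to 2, which appears to close the question. However, a bound of the form $\mathrm{OPT}+c\eta$ demands an almost exact solution when $\eta$ is tiny, and Li's hard instances have almost perfect heatmaps. They leave open what is possible with a predictor whose error is a fixed fraction $\delta$ of the optimum. The best known approximation ratio in this regime was $1+2\delta$. We determine the optimal ratio to first order in $\delta$.

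**Neural combinatorial optimization.** Many neural solvers produce a heatmap and then decode it into a tour (Joshi et al., 2019). Xia et al. (2024) criticized the missing link between their training losses and the length of the decoded tour. As Li (2026) points out, a guarantee in terms of the squared error supplies this link, with a loss that is minimized by the true edge frequencies. We halve the excess length certified by this loss. The bound now beats the ratio 1.5 of Christofides' algorithm whenever the error is below $\mathrm{OPT}/2$, rather than $\mathrm{OPT}/4$. Our contribution is theoretical, since the exponent of the running time is large.

### 1.1 Our results

**Definition of TSP.** An instance is a complete graph $G=(V,E)$ on $n\ge3$ vertices with nonnegative rational weights $w$ that obey the triangle inequality. A *tour* is a Hamiltonian cycle, and OPT is the minimum weight of a tour. For a heatmap $p\in[0,1]^E$ and a tour $X^*$ with characteristic vector $\chi^{X^*}$, the L1 error and the squared error are
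$$\eta=\sum_{e\in E}\big|p_e-\chi^{X^*}_e\big|\,w(e),\qquad \eta_2=\sum_{e\in E}\big(p_e-\chi^{X^*}_e\big)^2\,w(e).$$
We have $\eta_2\le\eta$, with equality for 0/1 heatmaps.

**Theorem 1.1.** *For every $\varepsilon\in(0,1/2)$ there is a deterministic algorithm with running time $n^{(1/\varepsilon)^{O(1)}}$ which, given a metric TSP instance and a heatmap $p$, finds a tour $X$ such that, for every tour $X^*$,*
$$w(X)\le(1+\varepsilon)\,w(X^*)+\eta_2(p,X^*).$$

Running times count arithmetic operations on numbers of polynomial length. By Li's lower bound, $\varepsilon$ cannot be set to zero unless P = NP. Our second theorem shows that the coefficient of the error is optimal too.

**Theorem 1.2.** *Assume P ≠ NP. There are constants $\tau,\delta_0>0$ such that the following holds for every $\delta\in(0,\delta_0)$. No polynomial-time algorithm has approximation ratio $1+\delta-\delta^{1+\tau}$ on all inputs with a 0/1 heatmap whose error with respect to some optimal tour is at most $\delta\cdot\mathrm{OPT}$.*

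In particular, for every $c<1$ there is an $\varepsilon>0$ for which the bound $(1+\varepsilon)\mathrm{OPT}+c\eta$ is NP-hard to achieve.

Let $\alpha(\delta)$ be the infimum of the approximation ratios achievable in polynomial time when the error with respect to some optimal tour is at most $\delta\cdot\mathrm{OPT}$.

**Corollary 1.3.** *Assume P ≠ NP. For either error measure and all small $\delta>0$,*
$$1+\delta-\delta^{1+\tau}\le\alpha(\delta)\le1+\delta .$$

**Techniques.** We maintain an edge set with even degrees, which need not be connected, and change it by flipping cycles. The potential is the weight of the set, discounted by the scores, plus the cost of making it connected. Supermodularity shows that a local optimum gives a tour of weight at most $\mathrm{OPT}+\eta$. Repeating the search with adaptively chosen scores improves $\eta$ to $\eta_2$.

The difficulty is to find an improving cycle. The cycle may be long, and the cost of connectivity is a global function. We use three facts that hold in every metric space.

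1. Every cycle splits, at small extra cost, into cycles without large shortcuts (Lemma 4.4).
2. The cost of connectivity is close to a sum of terms that each involve only nearby edges (Section 5).
3. A dynamic program over intersections of boundedly many balls and their complements does at least as well on such a sum as every cycle without large shortcuts (Section 6).

## 2 Related work

**Algorithms with predictions.** Antoniadis et al. (2025) turn a $\rho$-approximation algorithm for a selection problem into one with guarantee $\mathrm{OPT}+\eta^++(\rho-1)\eta^-$, where $\eta^+$ and $\eta^-$ are the weights of false positives and false negatives. Their reduction breaks the triangle inequality, so it does not cover TSP. Eliáš et al. (2026) instead bias the spanning tree in Christofides' algorithm.

The closest result to ours is the bound $w(X^*)+2\eta_2$ of Li (2026), who chooses cycle covers by a minimax argument and also treats asymmetric costs. From that work we take the idea of reaching the squared error through a game. Our lower bound uses the same device for forcing edges as Li's.

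**TSP.** Without predictions, the ratio 1.5 (Christofides, 1976; Serdyukov, 1978) was first improved by Karlin et al. (2021). Ratios below $123/122$ are NP-hard (Karpinski et al., 2015).

**Local search.** Lemma 4.5 is the standard exchange argument for submodular local search (Fisher et al., 1978; Lee et al., 2010). Sviridenko et al. (2017) combine such arguments with a linear term. Traub and Zenklusen (2022) search exponentially large neighborhoods for tree augmentation by dynamic programming. For submodular maximization over bipartite perfect matchings, Chekuri et al. (2026) find a contrast similar to ours: the exact problem is as hard as submodular orienteering, while local search gives a bicriteria guarantee. Section 4.2 applies Blackwell's (1956) approachability strategy in the form of Hart and Mas-Colell (2000).

**Metric decompositions.** Chazelle et al. (2005) and Czumaj and Sohler (2009) estimate the weight of a minimum spanning tree by counting components at each threshold. Section 5 starts from this idea. Hierarchies of balls with random radii were used for TSP in doubling metrics by Talwar (2004) and Bartal et al. (2016). In Section 6 the metric is arbitrary and the hierarchy is built along an unknown cycle. The charging in Lemma 4.4 resembles the strip decomposition of Klein (2008).

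## 3 Notation and preliminaries

We write $d(u,v)=w(uv)$ and $d(v,v)=0$, and use $\oplus$ for symmetric difference. For $Z\subseteq E$, let $\operatorname{odd}(Z)$ be the set of vertices of odd degree in $Z$. We call $Z$ *even* if $\operatorname{odd}(Z)=\emptyset$. Let $W$ be the weight of a minimum spanning tree. Then $w(e)\le W\le w(X^*)$ for every edge $e$ and tour $X^*$.

In Sections 4–6 all weights are positive. This loses no generality. The case $W=0$ is trivial, and otherwise adding $\varepsilon W/n^2$ to all weights raises $w(X^*)$ and $\eta_2$ by at most $\varepsilon W$ each. We fix an integer $K\ge2$, later chosen of order $1/\varepsilon$. All constants hidden in $O(\cdot)$ are absolute.

Let $\mu(Z)$ be the minimum weight of a set $F$ for which $(V,Z\cup F)$ is connected, and let
$$\operatorname{cost}(Z)=w(Z)+2\mu(Z).$$
If $Z$ is even, adding two copies of $F$ and short-cutting an Euler circuit gives a tour of weight at most $\operatorname{cost}(Z)$. Let $E_t=\{e:w(e)\le t\}$, and let $\kappa_t(Z)$ be the number of components of $(V,Z\cup E_t)$ minus one. Kruskal's algorithm gives
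$$\mu(Z)=\int_0^W\kappa_t(Z)\,dt.\tag{1}$$

A function $f$ on $2^E$ is *supermodular* if $f(A)+f(B)\le f(A\cup B)+f(A\cap B)$ for all $A,B$. The number of components of a spanning subgraph is supermodular in its edge set.

For $R\ge1$, a set $I\subseteq E$ is *$R$-local* if any two endpoints of edges of $I$ are at distance at most $R\cdot\min_{e\in I}w(e)$. A function of $Z\subseteq E$ is *$R$-local* if it is a finite sum of terms, each depending only on $Z\cap I$ for some $R$-local set $I$. Linear functions are $R$-local. If $f$ is $R$-local, then so is $S\mapsto f(Z\oplus S)$.

For a cycle $C$, let $d_C(u,v)$ be the weight of the shorter arc of $C$ between $u$ and $v$. We call $C$ *taut* if $d_C(u,v)\le K\,d(u,v)$ for all its vertices $u,v$.

## 4 Algorithms for metric TSP

The algorithms rest on two propositions, proved in Sections 5 and 6. The first replaces $\mu$ by a supermodular function $\tilde\mu$, used in the analysis, and by a local function $\hat\mu$, used in the algorithm.

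**Proposition 4.1.** *There are functions $\tilde\mu,\hat\mu$ on $2^E$ with $0\le\hat\mu\le\tilde\mu$ and the following properties.*

1. *$\tilde\mu$ is supermodular, and $0\le\tilde\mu(Z)-\tilde\mu(Z\cup\{e\})\le w(e)$ for all $Z$ and $e$.*
2. *$\mu(Z)\le\tilde\mu(Z)+O(W/K)$ for all $Z$. If $(V,X)$ is connected, then $\tilde\mu(X)=O(w(X)/K)$.*
3. *$\hat\mu$ is $4K^4$-local and can be evaluated in polynomial time. Adding an edge $e$ to any set changes $\tilde\mu-\hat\mu$ by at most $2w(e)/K$.*

**Proposition 4.2.** *Given an evaluation oracle for an $R$-local function $f$, one can find in time $n^{(KR)^{O(1)}}$ an even set $S$ such that $f(S)\le f(C)$ for every taut cycle $C$.*

### 4.1 Algorithm 1: local search over cycles

Given scores $q\in[0,1]^E$, define the potential
$$\Phi(Z)=\sum_{e\in Z}(1-q_e)\,w(e)+\hat\mu(Z).$$
For intuition, let $q=\chi^P$ and read $\mu$ for $\hat\mu$. Then $2\Phi(Z)=\operatorname{cost}(Z)+w(Z\oplus P)-w(P)$. So the search minimizes the cost plus the distance to the prediction.

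> **Algorithm 1.** Input: scores $q$. Output: an even set $Z$.
> 1. Set $Z:=\emptyset$.
> 2. Let $S$ be the set given by Proposition 4.2 for $f(S)=\Phi(Z\oplus S)$.
> 3. If $\Phi(Z\oplus S)\le\Phi(Z)-W/(Kn^2)$, set $Z:=Z\oplus S$ and go to step 2.
> 4. Output $Z$.

**Theorem 4.3.** *Algorithm 1 runs in time $n^{K^{O(1)}}$. For every tour $X^*$, its output satisfies*
$$\operatorname{cost}(Z)\le w(X^*)+\sum_{e\in Z\setminus X^*}q_e\,w(e)+\sum_{e\in X^*\setminus Z}(1-q_e)\,w(e)+O\!\left(\frac{w(Z)+w(X^*)}{K}\right).\tag{2}$$

The two sums in (2) total at most $\eta(q,X^*)$. They count an error only on edges where $Z$ also disagrees with $X^*$, which we exploit in Section 4.2. The proof needs two lemmas.

**Lemma 4.4.** *Every even set $D$ has a partition $D_1,\dots,D_m$ with $m\le|D|$, and taut cycles $C_i\supseteq D_i$, such that $\sum_i w(C_i\setminus D_i)\le4w(D)/K$. Some parts may be empty.*

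*Proof.* The set $D$ is an edge-disjoint union of cycles, which we treat separately. While the current cycle $C$ is not taut, choose a pair with $d_C(u,v)>K\,d(u,v)$ and with $d_C(u,v)$ minimum. Let $Q$ be a shorter arc between $u$ and $v$. Both arcs are heavier than $uv$, so each has at least two edges.

The cycle $Q\cup\{uv\}$ is taut. Indeed, $u$ and $v$ are adjacent on it, and any other pair of its vertices spans a proper subarc of $Q$ and satisfies the condition by minimality. Output this cycle and continue with $(C\setminus Q)\cup\{uv\}$. At the end, output the remaining cycle.

Each step lowers the number of edges of the current cycle, and lowers its weight by at least $(K-1)w(uv)$. So the new edges $uv$ have total weight at most $w(D)/(K-1)$. Each of them appears in two output cycles. Let $D_i$ consist of the other edges of the $i$-th output cycle $C_i$. ∎

**Lemma 4.5.** *For every partition $D_1,\dots,D_m$ of $Z\oplus X^*$,*
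$$\sum_i\big(\tilde\mu(Z\oplus D_i)-\tilde\mu(Z)\big)\le w(X^*\setminus Z)+2\tilde\mu(X^*)-2\tilde\mu(Z).$$

*Proof.* Supermodularity for the sets $Z$ and $Z\oplus D_i$ gives
$$\tilde\mu(Z\oplus D_i)-\tilde\mu(Z)\le\big(\tilde\mu(Z\cup D_i)-\tilde\mu(Z)\big)+\big(\tilde\mu(Z\setminus D_i)-\tilde\mu(Z)\big).$$
Each bracket is a supermodular function of $D_i$ that vanishes at $\emptyset$, so it is superadditive on disjoint sets. The sum over $i$ is therefore at most $\tilde\mu(Z\cup X^*)+\tilde\mu(Z\cap X^*)-2\tilde\mu(Z)$. By Proposition 4.1(1), we have $\tilde\mu(Z\cup X^*)\le\tilde\mu(X^*)$ and $\tilde\mu(Z\cap X^*)\le\tilde\mu(X^*)+w(X^*\setminus Z)$. ∎

*Proof of Theorem 4.3.* For a minimum spanning tree $Y$, Proposition 4.1 gives $\Phi(\emptyset)\le\tilde\mu(\emptyset)\le\tilde\mu(Y)+W=O(W)$. Since $\Phi\ge0$, there are $O(Kn^2)$ iterations. The running time follows from Proposition 4.2 with $R=4K^4$.

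At termination, $\Phi(Z\oplus C)>\Phi(Z)-W/(Kn^2)$ for every taut cycle $C$. Let $\tilde\Phi$ be $\Phi$ with $\tilde\mu$ in place of $\hat\mu$. Flipping an edge $e$ changes $\tilde\Phi$ by at most $w(e)$, and changes $\tilde\Phi-\Phi$ by at most $2w(e)/K$. Apply Lemma 4.4 to the even set $D=Z\oplus X^*$. Then
$$\tilde\Phi(Z\oplus D_i)-\tilde\Phi(Z)\ge-\frac{W}{Kn^2}-\frac{2w(C_i)}{K}-w(C_i\setminus D_i).$$
Put $\xi=(w(Z)+w(X^*))/K$. Summing over $i$ and using Lemma 4.5, we get
$$-O(\xi)\le\sum_{e\in X^*\setminus Z}(1-q_e)w(e)-\sum_{e\in Z\setminus X^*}(1-q_e)w(e)+w(X^*\setminus Z)+2\tilde\mu(X^*)-2\tilde\mu(Z).$$
Now $w(Z\setminus X^*)-w(X^*\setminus Z)=w(Z)-w(X^*)$. Proposition 4.1(2) gives $\tilde\mu(X^*)=O(\xi)$ and $\mu(Z)\le\tilde\mu(Z)+O(\xi)$. Rearranging yields (2). ∎

### 4.2 Algorithm 2 and proof of Theorem 1.1

Write $z=\chi^Z$. Per unit of weight, (2) charges $q_ez_e$ to an edge outside $X^*$ and $(1-q_e)(1-z_e)$ to an edge of $X^*$. We run Algorithm 1 many times and choose $q$ so that these charges average at most about $p_e^2$ and $(1-p_e)^2$. Let $x^+=\max\{x,0\}$.

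> **Algorithm 2.** Input: a heatmap $p$. Output: a tour.
> 1. Set $T:=K^2n^4$, and $a_e:=0$, $b_e:=0$ for all $e$.
> 2. Repeat $T$ times:
>    - For each $e$, let $q_e$ be $b_e^+/(a_e^++b_e^+)$ rounded down to a multiple of $1/T$, where $0/0=0$.
>    - Run Algorithm 1 with scores $q$. Let $Z$ be its output and $z=\chi^Z$.
>    - For each $e$, add $q_ez_e-p_e^2$ to $a_e$, and add $(1-q_e)(1-z_e)-(1-p_e)^2$ to $b_e$.
> 3. Among $\emptyset$ and the $T$ computed sets, take one of minimum cost and output its tour.

**Lemma 4.6.** *At the end, $a_e,b_e\le2\sqrt T$ for every edge $e$.*

*Proof.* Fix an edge and a round. Let $a=a_e^+$ and $b=b_e^+$ at the start of the round, and let $g,g'\in[-1,1]$ be the two increments. The quantity $(a_e^+)^2+(b_e^+)^2$ becomes at most $(a+g)^2+(b+g')^2$. So it grows by at most $2(ag+bg')+2$.

If $a+b=0$, then $ag+bg'=0$. Otherwise, the unrounded score satisfies $aq_e=b(1-q_e)=ab/(a+b)$. For either value of $z_e$, it would give
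$$ag+bg'=\frac{ab}{a+b}-ap_e^2-b(1-p_e)^2=-\frac{\big(ap_e-b(1-p_e)\big)^2}{a+b}\le0.$$
Rounding adds at most $\max\{a,b\}/T\le1$. Hence the growth is at most 4 per round. ∎

*Proof of Theorem 1.1.* Average (2) over the $T$ rounds. An edge outside $X^*$ contributes $(p_e^2+a_e/T)\,w(e)$ to the two sums. An edge of $X^*$ contributes $((1-p_e)^2+b_e/T)\,w(e)$. By Lemma 4.6, the total is at most
$$\eta_2+2|E|W/\sqrt T\le\eta_2+W/K.$$
Since $w(Z)\le\operatorname{cost}(Z)$ and $W\le w(X^*)$, for large enough $K$ the output satisfies
$$w(X)\le\big(1+O(1/K)\big)\big(w(X^*)+\eta_2\big).$$
If $\eta_2\le w(X^*)$, this proves the theorem for a suitable $K=O(1/\varepsilon)$. Otherwise $w(X)\le\operatorname{cost}(\emptyset)=2W\le w(X^*)+\eta_2$. ∎

## 5 Making connectivity local: proof of Proposition 4.1

We approximate the integrand of (1) for each $t$ separately. For $t\ge W/K$ we set $\tilde\kappa_t=\hat\kappa_t=\kappa_t$. This function depends only on the edges heavier than $t$. They form a $K$-local set, because all distances are at most $W$.

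Now let $0<t<W/K$. Components of small diameter can be recognized locally. The obstacle is connectivity between parts of the space whose diameter is much larger than $t$. We show that, up to a negligible loss, these parts form chains in which consecutive members are close to each other in only one place. Connectivity along a chain can then be tested at those places.

### 5.1 Clusters and gaps

A *$t$-cluster* is a component of $(V,E_t)$. Let $N_t$ be the number of $t$-clusters. By (1),
$$\int_0^WN_t\,dt=2W.\tag{3}$$
Let $\Gamma$ be the multigraph whose nodes are the $t$-clusters and whose edges are the edges of $E_{Kt}$ between different clusters. All its edges are heavier than $t$, and its components correspond to the $Kt$-clusters.

A cluster is *large* if its diameter exceeds $K^2t$, and *small* otherwise. A *cloud* is a component of the subgraph of $\Gamma$ induced by the small clusters. It is *thin* if it has fewer than $K$ nodes, and *thick* otherwise. A *hub* is a large cluster or a thick cloud. Two hubs are *adjacent* if an edge of $\Gamma$ joins them, or if both are joined to the same thin cloud.

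In each component of $\Gamma$ that contains a hub, choose two vertices $x,y$ of $G$ at maximum distance. For each of them, choose a hub that contains it or is joined to the thin cloud containing it. The *spine* of the component is a path of adjacent hubs between these two with as few hubs as possible. Hubs on no spine are *stray*. All ties are broken by a fixed rule that does not depend on $t$.

Put $\rho=K^3t$, and let $A,B$ be large clusters that are consecutive on a spine.

- A *contact* is a pair $(a,b)\in A\times B$ with $d(a,b)\le\rho$.
- The pair $A,B$ is *wide* if two vertices that occur in its contacts are more than $5\rho$ apart.
- The pair is a *gap* if it is not wide and neither $A$ nor $B$ is adjacent to a stray hub.
- The *region* of a gap is the subgraph of $\Gamma$ induced by $A$, $B$ and all thin clouds joined to both.

A large cluster is *inner* if it belongs to two gaps. Let $u_t$ be the number of large clusters that are not inner.

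**Lemma 5.1.** *An inner cluster is adjacent only to the two clusters with which it forms gaps. The clouds in a region are joined to no cluster outside that region, so distinct regions share no edge and no small cluster. The edge set of each region is $7K^3$-local.*

*Proof.* Spines are induced paths, and the members $A,B$ of a gap have no stray neighbor. This gives the first claim. It also shows that no hub is adjacent to both $A$ and $B$, which gives the second.

Consider the edges of $\Gamma$ that touch a given thin cloud. Any two of their endpoints are at distance at most $(K-1)K^2t+K\cdot Kt=\rho$. If the cloud lies in the region of $A,B$, these endpoints include a contact. An edge of $\Gamma$ between $A$ and $B$ is itself a contact. So every endpoint of an edge of the region is within $\rho$ of a vertex in a contact. The pair is not wide, so these endpoints have diameter at most $7\rho=7K^3t$. ∎

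To count wide pairs we use the largest perimeter of a triangle. For nonempty $A\subseteq V$, let
$$\operatorname{per}(A)=\max_{x,y,z\in A}\big(d(x,y)+d(y,z)+d(z,x)\big),$$
where the three points may coincide.

**Lemma 5.2.** *For all $a\in A$ and $b\in B$, we have $\operatorname{per}(A\cup B)\le\operatorname{per}(A)+\operatorname{per}(B)+2d(a,b)$. If $A,B$ is a wide pair, then $\operatorname{per}(A\cup B)\le\operatorname{per}(A)+\operatorname{per}(B)-\rho$.*

*Proof.* A triangle with $x,y\in A$ and $z\in B$ has perimeter at most
$$\operatorname{per}(A)+2d(a,b)+2d(b,z).\tag{4}$$
Since $2d(b,z)\le\operatorname{per}(B)$, the first claim follows by symmetry.

A wide pair has contacts $(a,b)$ and $(a',b')$ with $d(a,a')>3\rho$ and $d(b,b')>3\rho$. Hence $\operatorname{per}(A),\operatorname{per}(B)>\rho$, which handles triangles inside one of the two sets. For a triangle as above, name the contacts so that $d(b,z)\le d(b',z)$. Then
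$$2d(b,z)\le d(b,z)+d(b',z)\le\operatorname{per}(B)-3\rho,$$
and (4) gives the bound. The remaining case is symmetric. ∎

**Lemma 5.3.** $\displaystyle\int_0^{W/K}u_t\,dt=O(W/K)$.

*Proof.* Let $\sigma_t$ be the number of stray large clusters and $\omega_t$ the number of wide pairs. Let $\Delta(t)$ and $\Pi(t)$ be the sums of the diameters and of the values $\operatorname{per}$ over all $t$-clusters.

In every component of $\Gamma$, some two vertices at maximum distance are linked by a path of $\Gamma$ that avoids the stray hubs. Their distance is at most the sum of the diameters of the clusters on this path, plus $Kt$ for each of its edges. Summing over the components gives
$$\Delta(Kt)\le\Delta(t)-\sigma_tK^2t+N_tKt.$$

The wide pairs lie on disjoint paths, so at least half of them are pairwise disjoint. Merge these pairs, and then merge along edges of $\Gamma$ until the $Kt$-clusters are formed. Lemma 5.2 gives
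$$\Pi(Kt)\le\Pi(t)-\tfrac12\omega_tK^3t+2N_tKt.$$

Both $\Delta$ and $\Pi$ vanish near 0. A change of variables yields
$$\int_0^{W/K}\frac{\Delta(t)-\Delta(Kt)}{t}\,dt=-\int_{W/K}^W\frac{\Delta(t)}{t}\,dt\le0,$$
and likewise for $\Pi$. Divide the two inequalities by $t$ and integrate over $(0,W/K)$. By (3), we get $\int\sigma_t\le2W/K$ and $\int\omega_t\le8W/K^2$. Over the same range, (3) also gives $\int N_{Kt}\,dt=2W/K$.

A large cluster that is not inner is stray, is an end of a spine, or belongs to a consecutive pair that is not a gap. There are at most $N_{Kt}$ spines and at most $N_t/K$ thick clouds. A consecutive pair that is not a gap contains a thick cloud, is wide, or has a stray neighbor. Since spines are shortest paths, the neighbors of a stray hub on a spine lie among three consecutive hubs. Each stray hub therefore affects at most four pairs. Thus $u_t=O(\sigma_t+\omega_t+N_{Kt}+N_t/K)$, and the lemma follows. ∎

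### 5.2 The two approximations

For $Z\subseteq E$, let $\Gamma_Z$ be the spanning subgraph of $\Gamma$ formed by the edges that belong to $Z$. Let $c_t(Z)$ be its number of components. A component of $\Gamma_Z$ is *free* if it has no large cluster, in which case it lies in a single cloud. A gap is *broken* if $\Gamma_Z$ does not connect its two clusters inside its region.

For a free component $Q$ with $|Q|$ nodes, let $\psi(Q)=1$ if $Q$ lies in a region, and $\psi(Q)=(1-1/K)^{|Q|}$ otherwise. Define
$$\tilde\kappa_t(Z)=\#\{\text{broken gaps}\}+\sum_{Q\text{ free}}\psi(Q).$$
Define $\hat\kappa_t(Z)$ in the same way, but omit the components with $|Q|>K^2$. Finally, let $\tilde\mu=\int_0^W\tilde\kappa_t\,dt$ and $\hat\mu=\int_0^W\hat\kappa_t\,dt$. Clearly $0\le\hat\mu\le\tilde\mu$.

**Lemma 5.4.** *For $t<W/K$ and all $Z$, we have $|c_t(Z)-\tilde\kappa_t(Z)|\le u_t+N_t/K$.*

*Proof.* A free component satisfies $0\le1-\psi(Q)\le|Q|/K$, so the free components cause an error of at most $N_t/K$. Let $g$ be the number of broken gaps. It remains to show that the number of other components is between $g-u_t$ and $g+u_t$.

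The gaps arrange the large clusters into disjoint paths, some of which may be single clusters. The ends of a path are not inner, so there are at most $u_t$ paths. Removing the broken gaps leaves at most $g+u_t$ subpaths, each inside one component of $\Gamma_Z$. This gives the upper bound.

At least $g-u_t$ of the subpaths lie between two broken gaps, and all their clusters are inner. Follow a path of $\Gamma_Z$ from an inner cluster to the next large cluster. By Lemma 5.1, these two clusters form a gap and the path stays in its region. That gap is therefore not broken. Hence these subpaths lie in distinct components. ∎

*Proof of Proposition 4.1.* **Property 1.** Let $t<W/K$. A gap and the free components in its region together contribute to $\tilde\kappa_t(Z)$ the number of components that $Z$ forms in that region, minus one.

For the remaining terms, delete from $\Gamma$ the edges and the small clusters of all regions. Mark each remaining small cluster independently with probability $1/K$. Identify all large clusters and all marked clusters with one new root node. The remaining terms sum to the expected number of components that $Z$ forms in this graph, minus one.

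So $\tilde\kappa_t$ is supermodular and non-increasing. Each edge occurs in at most one of these graphs. Adding $e$ therefore lowers $\tilde\kappa_t$ by at most 1, and has no effect if $t\ge w(e)$. The same holds for $t\ge W/K$. Integrating proves Property 1.

**Property 2.** For $t<W/K$ we have $\kappa_t(Z)\le c_t(Z)$. The first bound follows from (1), (3) and Lemmas 5.3 and 5.4.

Now let $X$ be connected. Then $\tilde\kappa_t(X)=0$ for $t\ge W/K$. For smaller $t$,
$$c_t(X)\le1+|\{e\in X:w(e)>Kt\}|.$$
The right side integrates to at most $W/K+w(X)/K$. The same lemmas and $W\le w(X)$ give the second bound.

**Property 3.** Let $t<W/K$. Free components in regions have fewer than $K$ nodes, so none of them is omitted from $\hat\kappa_t$. The contribution of a region depends only on its edges, which form a $7K^3$-local set.

Every other term of $\hat\kappa_t$ is a multiple of the indicator that $Q$ is a component of $\Gamma_Z$, for a connected set $Q$ of at most $K^2$ small clusters. It depends only on the edges of $\Gamma$ that touch $Q$. Their endpoints have diameter at most $K^4t+(K^2+1)Kt\le2K^4t$. Thus $\hat\kappa_t$ is $4K^4$-local for every $t$.

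As $t$ varies, the construction changes only at $W/K$ and at the values $w(e)/c$ with $c\in\{1,K,K^2,K^3,5K^3\}$. So $\hat\mu$ is a linear combination of $O(n^2)$ functions $\hat\kappa_t$. It is therefore $4K^4$-local and can be evaluated in polynomial time.

Finally, $\tilde\kappa_t-\hat\kappa_t$ is a sum over components, with each term at most $(1-1/K)^{K^2}\le1/K$. Adding $e$ removes at most two terms and creates at most one. It has no effect if $t\ge w(e)$. Hence $\tilde\mu-\hat\mu$ changes by at most $2w(e)/K$. ∎

## 6 Searching over taut cycles: proof of Proposition 4.2

A *ball* is a set $\{v\in V:d(y,v)\le r\}$ with $y\in V$ and $r\ge0$. There are at most $n^2$ balls. Let $\mathcal U_k$ be the family of nonempty intersections of at most $k$ sets, each of which is a ball or the complement of a ball. Then $V\in\mathcal U_k$ and $|\mathcal U_k|=n^{O(k)}$.

A set $U\subseteq V$ *cuts* an edge $e$ if some endpoint of $e$ lies in $U$ and is within distance $R\,w(e)$ of a vertex outside $U$. In particular, $U$ cuts every edge with exactly one endpoint in $U$.

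**Lemma 6.1.** *There is a number $k=(KR)^{O(1)}$ such that every taut cycle $C$ admits a binary tree of sets from $\mathcal U_k$ with the following properties.*

1. *The root is $V$, and the two children of a node partition it.*
2. *Each leaf contains at most one vertex of $C$.*
3. *Each node cuts at most $k$ edges of $C$.*

The tree can be deep, so a node is defined by many ancestors. The main task is to make all but boundedly many of them redundant. We do this by keeping the boundaries of different balls apart along $C$.

*Proof.* Replace each edge $e$ of $G$ by a segment of length $w(e)$, and extend $d$ to the shortest-path distance in the resulting space. Then $C$ is a closed curve. A shortest path from a vertex to a point of $C$ enters that point's edge through an endpoint. Tautness therefore implies the following.

(∗) For every vertex $y$ of $C$ and every $r>0$, the points of $C$ within distance $r$ of $y$ lie on an arc of length at most $2Kr$.

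**The balls.** Consider the scales $s=W,W/2,W/4,\dots$, ending with the first for which $2s<\min_e w(e)$. For each scale $s$, choose as centers a maximal set of vertices of $C$ with pairwise distances greater than $s$. List all pairs $(y_i,s_i)$ of a center and its scale in order of non-increasing scale.

We will choose radii $r_i\in[s_i,2s_i]$. Let $B_i$ be the ball with center $y_i$ and radius $r_i$. Let $h_i(x)=|d(y_i,x)-r_i|$, which is a 1-Lipschitz function. For parameters $M=O(K)$ and $\theta\in(0,1/2]$ fixed below, we require three conditions.

- (a) For every $h\in(0,s_i]$, the points of $C$ with $h_i\le h$ have total length at most $Mh$.
- (b) For every $j<i$, no vertex $x$ of $C$ has both $h_i(x)\le\theta s_i$ and $h_j(x)\le\theta s_i$.
- (c) At most $128KR$ edges $e$ of $C$ have an endpoint $u$ with $h_i(u)\le R\,w(e)\le s_i$.

*Claim.* Suppose (b) holds for all indices up to $i$. For every vertex $y$ of $C$ and every $s\in(0,s_i]$, at most $\beta=O(K\log(1/\theta))$ indices $j\le i$ satisfy $h_j(y)\le4s$.

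By (b), at most one such index has $s_j\ge4s/\theta$. The others belong to $O(\log(1/\theta))$ scales and satisfy $d(y,y_j)\le6s_j$. By (∗), each scale has at most $12K+1$ such centers. This proves the claim.

**Choosing the radii.** Suppose $r_1,\dots,r_{i-1}$ are chosen. Put $s=s_i$ and draw $r_i$ uniformly from $[s,2s]$. We show that each condition fails with probability at most $1/4$.

Condition (a) concerns only the points of $C$ within distance $3s$ of $y_i$. Let $\nu$ be the image of arc length on these points under the map $d(y_i,\cdot)$. By (∗), $\nu(\mathbb R)\le6Ks$. The Hardy–Littlewood maximal inequality states that the set of $r$ with $\nu([r-h,r+h])>Mh$ for some $h>0$ has measure $O(\nu(\mathbb R)/M)$. So it suffices to let $M$ be a large constant times $K$.

If a vertex $x$ violates (b) for $j$, then $d(y_i,x)\le3s$, and so $h_j(y_i)\le4s$. By the claim, at most $\beta$ indices $j$ need to be considered. For each of them, take a maximal set of vertices of $C$ with $h_j\le\theta s$ and with pairwise distances greater than $\theta s$. This set has at most $2M$ members. Indeed, if it has at least two, the arcs of length $\theta s$ centered at them are disjoint and satisfy $h_j\le2\theta s$, so (a) for $j$ applies.

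A violation forces $h_i\le2\theta s$ at one of these members, which has probability at most $4\theta$ per member. So (b) fails with probability at most $8M\beta\theta$. This is at most $1/4$ when $\theta$ is a small constant times $K^{-3}$.

An edge counted in (c) lies within distance $4s$ of $y_i$. By (∗), such edges have total weight at most $8Ks$. Each is counted with probability at most $4R\,w(e)/s$. The expected count is at most $32KR$, and Markov's inequality applies. Hence suitable radii exist.

**The tree.** Start with the root $V$. For $i=1,2,\dots$, split each current leaf $U$ that contains a vertex of $C$ into $U\cap B_i$ and $U\setminus B_i$, provided both are nonempty. At the last scale, every vertex of $C$ is a center and its ball is a singleton. This gives Properties 1 and 2. The root cuts no edge.

Let $U$ be a node created in step $i$, and put $s=s_i$. Then $U=\bigcap_{j\le i}B'_j$, where each $B'_j$ is $B_j$ or its complement. Balls of scale $W$ equal $V$, so $s<W$. The parent of $U$ contains a vertex of $C$, and that vertex lies in some ball $B_l$ of scale $2s$. Since $l<i$, the whole parent lies in $B_l$. Note that $r_l\le4s$.

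Let $J=\{j\le i:h_j(y_l)\le4s\}$. Then $l\in J$, and $|J|\le\beta$ by the claim. Every ball $B_j$ with $j\le i$ and $j\notin J$ either contains $B_l$ or is disjoint from it. Therefore
$$U=\bigcap_{j\in J}B'_j\in\mathcal U_\beta.$$

Suppose $U$ cuts an edge $e$ of $C$, with endpoint $u\in U$ and a vertex $v\notin U$ satisfying $d(u,v)\le R\,w(e)$.

- If $R\,w(e)\le s$, some $B_j$ with $j\in J$ separates $u$ from $v$. Then $h_j(u)\le R\,w(e)\le s_j$. By (c), there are at most $128KR\beta$ such edges.
- If $R\,w(e)>s$, then $e$ contains a segment of length $s/R$ within distance $5s$ of $y_l$. By (∗), there are at most $10KR$ such edges.

So $k=O(KR\beta)$ suffices. ∎

*Proof of Proposition 4.2.* Fix an order on $V$, and let $E[U]$ be the set of edges whose first endpoint is in $U$. The *trace* in $U$ of a set $S\subseteq E[U]$ is the pair consisting of the edges of $S$ cut by $U$ and the set $\operatorname{odd}(S)$. We use two facts.

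First, let $S,S'\subseteq E[U]$ have the same trace, and let $Y\subseteq E\setminus E[U]$. Then
$$f(S\cup Y)-f(S)=f(S'\cup Y)-f(S').\tag{5}$$
To see this, consider a term of $f$ that depends on an $R$-local set $I$. If $I\cap Y=\emptyset$, the term contributes zero to both sides. Otherwise some edge of $I$ has an endpoint outside $U$. Then $U$ cuts every edge of $I\cap E[U]$, so $S\cap I=S'\cap I$.

Second, let $U_1,U_2$ partition $U$, and let $S_j\subseteq E[U_j]$ for $j=1,2$. The traces of $S_1$ and $S_2$ determine the trace of $S_1\cup S_2$ in $U$. This holds because degree parities add, and an edge of $E[U_j]$ that is cut by $U$ is also cut by $U_j$.

The algorithm takes $k$ from Lemma 6.1 and processes the sets $U\in\mathcal U_k$ by increasing size. The *candidates* for $U$ are:

- all subsets of $E[U]$ with at most two edges;
- all unions $S_1\cup S_2$, where $U_1,U_2\in\mathcal U_k$ partition $U$ and $S_j$ is stored for $U_j$.

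For each trace with at most $k$ edges and at most $2k$ vertices that occurs among the candidates, the algorithm stores one candidate minimizing $f$. It outputs the set stored for $V$ with trace $(\emptyset,\emptyset)$, which is even. The running time is $n^{O(k)}$.

Let $C$ be a taut cycle with the tree of Lemma 6.1, and write $C_U=C\cap E[U]$. Every vertex of $\operatorname{odd}(C_U)$ lies on an edge of $C$ with exactly one endpoint in $U$. So the trace of $C_U$ obeys the size limits at every node $U$.

We claim that the set stored for this trace has value at most $f(C_U)$. At a leaf, $C_U$ is itself a candidate. At a node with children $U_1,U_2$, let $S_1,S_2$ be the sets given by induction. Their union is a candidate with the trace of $C_U$. Applying (5) twice gives
$$f(S_1\cup S_2)\le f(C_{U_1}\cup S_2)\le f(C_U).$$
The claim at the root proves the proposition. ∎

## 7 Lower bound: the coefficient 1 is optimal

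We reduce from Label Cover. An instance consists of a bipartite graph with sides $A,B$ and $m$ edges, called *constraints*. It also has label sets $\Sigma_A,\Sigma_B$ and a map $\pi_{uv}:\Sigma_A\to\Sigma_B$ for each constraint. A labeling satisfies $uv$, where $u\in A$ and $v\in B$, if $\pi_{uv}$ sends the label of $u$ to the label of $v$. We use the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998), applied to 3SAT-5 (Feige, 1998).

**Proposition 7.1.** *There is a constant $c_0>0$ with the following property for every integer $r\ge1$. Consider instances with degrees $3^r$ on $A$ and $5^r$ on $B$, and with $|\Sigma_A|=7^r$ and $|\Sigma_B|=2^r$. It is NP-hard to distinguish yes-instances, in which all constraints can be satisfied, from no-instances, in which every labeling satisfies at most $2^{-c_0r}m$ constraints.*

In our reduction, parity forces a tour to drop some predicted paths and to add some unpredicted ones. Dropping a path disconnects parts of the graph. An added path reconnects them if the corresponding labels agree. Otherwise the tour must pay for doubled edges.

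**The construction.** Fix a rational $\gamma\in(0,1/4]$. Choose $r=O(\log(1/\gamma))$ with $3^r\ge1/\gamma$ and $2^{-c_0r}\le\gamma^3/9$. We build a weighted graph $H$.

For each $x\in A\cup B$, create a *gadget* with terminals $s_x,t_x$ and one $s_x$–$t_x$ path for each label of $x$. The paths are internally disjoint. Each has one inner vertex, called a *port*, for every constraint at $x$. The edges of a path have equal weights, with total $(1+2\gamma)\deg(x)$ if $x\in A$ and $(1+\gamma)\deg(x)$ if $x\in B$. All these edge weights lie in $[1,2]$.

A *rope* between two vertices, possibly equal, consists of three edges of weight $L$ through two new vertices. Here $L$ is at least four times the weight of the heaviest gadget. Join a new vertex $o$ to each terminal by a rope.

For each constraint $uv$ and each $b\in\Sigma_B$, take the port for $uv$ on the path $(v,b)$, and the ports for $uv$ on the paths $(u,a)$ with $\pi_{uv}(a)=b$. Link these ports by ropes into one cycle, the *island* $(uv,b)$. Every port lies on exactly one island.

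The prediction $P$ consists of all ropes and all paths in the gadgets of $B$. Put $Y=w(P)+\gamma m$. A *graphical tour* of $H$ is a connected spanning multiset of edges with even degrees.

**Lemma 7.2.** *For a yes-instance, $H$ has a graphical tour $X^*$ without repeated edges such that $w(X^*)=Y$ and $w(P\oplus X^*)=(2+3\gamma)m$.*

*Proof.* Let $(a_u)_{u\in A}$ and $(b_v)_{v\in B}$ satisfy all constraints. Add the paths $(u,a_u)$ to $P$ and remove the paths $(v,b_v)$. The added weight is $(1+2\gamma)m$ and the removed weight is $(1+\gamma)m$. Every gadget now has an odd number of paths, so all degrees are even. The island $(uv,b)$ reaches $o$ through the path $(v,b)$ if $b\ne b_v$, and through the path $(u,a_u)$ if $b=b_v$. ∎

**Lemma 7.3.** *Every graphical tour of $H$ has weight at least $Y$. For a no-instance, it has weight at least $Y+(2-3\gamma)m$.*

*Proof.* We may assume that all multiplicities are at most 2. The three edges of a rope have multiplicities of the same parity. If they are even, at most one is zero, so the rope costs at least $4L$.

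Set the multiplicity of every rope edge to 1. In each gadget that contains an end of a formerly even rope, use one path once and all other paths twice. Degrees remain even and the support does not shrink. Each even rope saves at least $L$ and affects at most two gadgets, so the weight does not increase.

We may thus assume that every rope is used once. The edges of a gadget path then have the same parity, and each gadget has an odd number of odd paths. For $u\in A$, let $\Lambda_u$ be the set of labels whose paths are odd. For $v\in B$, let $\Lambda_v$ be the set of labels whose paths are even. Since $|\Sigma_B|$ is even, all these sets are nonempty. Write $\ell_x=|\Lambda_x|$ and
$$i_{uv}=|\pi_{uv}(\Lambda_u)\cap\Lambda_v|\le\min\{\ell_u,\ell_v\}.$$

The edges used once have total weight
$$w(P)+\sum_{uv}\big((1+2\gamma)\ell_u-(1+\gamma)\ell_v\big).$$
Among these edges, each island $(uv,b)$ with $b\in\Lambda_v\setminus\pi_{uv}(\Lambda_u)$ is a component that does not contain $o$. So the tour has at least $\sum_{uv}(\ell_v-i_{uv})$ doubled edges, each of weight at least 1. Its weight is therefore at least $w(P)+\sum_{uv}c_{uv}$, where
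$$c_{uv}=\gamma\ell_u+(1+\gamma)(\ell_u-i_{uv})+(1-\gamma)(\ell_v-i_{uv}).$$
We always have $c_{uv}\ge\gamma$, which proves the first claim.

If $c_{uv}<2$, then $i_{uv}\ge1$, $\ell_u<2/\gamma$ and $\ell_v<\ell_u+3\le3/\gamma$. Label each $x$ independently and uniformly from $\Lambda_x$. Every constraint with $c_{uv}<2$ is satisfied with probability at least $\gamma^2/9$. A no-instance thus has at most $(9/\gamma^2)2^{-c_0r}m\le\gamma m$ such constraints. The weight is then at least $w(P)+2(1-\gamma)m=Y+(2-3\gamma)m$. ∎

*Proof of Theorem 1.2.* Create one city for each pair consisting of a vertex of $H$ and an incident edge. The distance between two cities is the shortest-path distance between their vertices in $H$. The optimum of this metric instance equals the minimum weight of a graphical tour of $H$.

Each edge of $H$ is a shortest path between its ends, so it corresponds to a pair of cities at distance equal to its weight. Give score 1 to the pairs corresponding to $P$, and score 0 to all others.

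For a yes-instance, follow an Euler circuit of $X^*$ and visit the remaining cities at no cost. The resulting Hamiltonian cycle consists of the pairs corresponding to $X^*$ and of pairs at distance zero. By Lemmas 7.2 and 7.3, it is optimal, has weight $Y$, and has error $\eta=(2+3\gamma)m$. For a no-instance, with the same values of $Y$ and $\eta$,
$$\mathrm{OPT}\ge Y+(2-3\gamma)m>Y+(1-3\gamma)\eta.$$

The ratio $Y/m$ is an increasing affine function of $L$ whose coefficients depend only on $\gamma$. At the smallest allowed $L$, it is at most $\gamma^{-O(1)}$. Given a small $\delta$, take $\gamma\in[\delta^{2\tau}/2,\delta^{2\tau}]$. If $\tau$ is a small enough absolute constant, we can then choose $L$ so that $(1-\gamma)\delta\le\eta/Y\le\delta$.

Yes-instances now satisfy the promise of the theorem and have optimum $Y$. For small $\delta$, no-instances have optimum greater than
$$(1+\delta-4\gamma\delta)\,Y\ge(1+\delta-\delta^{1+\tau})\,Y.$$
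An algorithm with the stated ratio would distinguish the two cases in polynomial time, contradicting Proposition 7.1. ∎

## 8 Conclusions

Up to an arbitrarily small relative loss, a heatmap can be decoded in polynomial time at an extra cost of at most its weighted squared error. Unless P = NP, the coefficient 1 is optimal. This determines the first-order dependence of the approximation ratio of metric TSP on the prediction error.

Several questions remain. We do not know whether the same guarantee is achievable in time $f(\varepsilon)\cdot n^{O(1)}$. Our lower bound uses 0/1 scores with nearly equal weights of false positives and false negatives, so better bounds may hold for one-sided errors or for scores far from 0 and 1. Finally, we have not tested whether the potential $\Phi$ is useful in practice with short moves.
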